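# Causal Logistic Bandits with Hidden Confounders: The Exact Price of Counterfactual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for counterfactually fair logistic bandits require the confounder to be recorded. We determine what can be achieved when it is never observed. The confounder enters the log-odds additively, with an unknown law in each of finitely many observed contexts, and the learner has a continuous range of decisions. Suppose that decisions move the log-odds by at least $\pm L$ and that the hidden baseline log-odds lie in $[-B,B]$. We prove that the minimax rate of regret and constraint violation is $\widetilde\Theta(T^{2/(2+\gamma)})$, where $\gamma=\gamma(L,B)$ is an explicit ratio of elliptic integrals. The rate is $T^{4/5}$ when $B=L$. For large $B$ it is $T^{1-\Theta(1/\sqrt\kappa)}$, so the curvature constant $\kappa$ of logistic bandits enters the exponent. We also obtain the regret–violation trade-off and the sharp rate for sub-Gaussian confounders.

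## 1. Introduction

A decision is counterfactually fair if changing a protected attribute would not substantially change its outcome. This is hard to check because groups may differ in background factors that nobody measures. A weak response to a decision in one group could be caused by the attribute. It could also be the average of strong responses over a more heterogeneous population.

Chen, Tian and Quinn (2025) introduced causal logistic bandits with a counterfactual fairness constraint. Their learner sees the confounder $W$, and their first open problem is to remove this assumption. Randomizing decisions does not resolve it, because the attribute itself cannot be randomized.

We solve this problem for additive confounding. A bounded confounder can imitate a direct effect of the attribute very closely, but never exactly. The quality of the best imitation determines the minimax rate.

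### 1.1. Our Contributions

- **The minimax rate.** One algorithm achieves regret and violation $\widetilde O(T^{2/(2+\gamma)})$ for general feature maps, without proxies for $W$, a known safe decision or Slater's condition. A matching lower bound holds with two groups and two parameters (Theorem 1). Every exponent in $(2/3,1)$ occurs.
- **The trade-off.** For $1/2\le\alpha<2/(2+\gamma)$, the least violation compatible with regret $\widetilde O(T^\alpha)$ is $\widetilde\Theta(T^{1-\alpha\gamma/2})$ (Theorem 2).
- **Unbounded confounders.** For $\sigma$-sub-Gaussian confounders the rate is $T\exp(-(2+o(1))(\log\log T)^2/\sigma^2)$ (Theorem 3).
- **Role of the assumptions.** The rate is $\Omega(T/\log T)$ with a probit link and $\Omega(T)$ with finitely many decisions (Proposition 3).
- **Logistic regression.** The minimax error for a logistic slope in the presence of a bounded omitted variable is $\widetilde\Theta(T^{-\gamma/2})$ (Corollary 1).

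**Table 1.** Dependence of regret and violation on $T$.

| Work | Confounder | Rate | Matching lower bound |
|---|---|---|---|
| Chen et al. (2025) | observed | $\sqrt T$ stated; see Section 1.2 | no |
| Huh et al. (2026) | observed | $T^{2/3}$ | yes |
| Theorem 1 | hidden, bounded | $T^{2/(2+\gamma)}$ | yes |
| Theorem 3 | hidden, sub-Gaussian | $Te^{-(2+o(1))(\log\log T)^2/\sigma^2}$ | yes |

### 1.2. Related Work

The closest bandit work is Huh, Bae and Lee (2026). They show that the assumptions of Chen et al. need an additional coverage condition, and that the worst-case rate under coverage is $T^{2/3}$. All features are observed in their model. Our algorithm shares their pattern of exploring and then screening decisions optimistically. Wu et al. (2019) and Kilbertus et al. (2019) give offline bounds and sensitivity analyses for counterfactual fairness.

In each context, our reward model is the nonparametric logistic mixture of Follmann and Lambert (1989). Allison (1999) explains why unobserved heterogeneity obstructs comparisons of logit coefficients across groups. The closest statistical work is Ishwaran (1996), who studies scale parameters of location mixtures. The idea that a tail condition on the mixing law identifies the scale appears there. He observes the mixed variable itself, tails included, whereas we only get noisy values of its distribution function on a bounded interval. Fox et al. (2012) use analyticity to identify mixed logit models.

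Power laws governed by harmonic measure are classical in analytic continuation (Trefethen, 2020). Our rational functions are of Zolotarev type (Saff and Totik, 1997; Beckermann and Townsend, 2017). The additional difficulty here is that the unknown slope moves the domain of analyticity. We handle it with a positivity argument and match the resulting bound with genuine probability laws.

### 1.3. Preliminaries

Let $g(x)=1/(1+e^{-x})$. For a probability law $\mu$ on $\mathbb R$, put
$$F_\mu(x)=\int g(x+u)\,\mu(du).$$
The letter $C$ denotes positive constants that do not depend on $T$ and may change from line to line. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide such constants and powers of $\log T$. Throughout, $T$ is larger than a constant.

## 2. A Theoretical Framework for Hidden Confounding

### 2.1. Logistic bandits with an unobserved confounder

We use the causal graph of Chen et al., with attribute $A$, confounder $W$, mediator $M$, decision $D$ and binary outcome $Y$. The triples $(W_t,M_t,A_t)$ are i.i.d. The learner sees only the context $c_t=(M_t,A_t)$, which takes finitely many values, each with positive probability. It chooses $d_t$ from a compact set $\mathcal D_{c_t}$ and observes $Y_t$. The structural equation of the outcome gives
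$$\mathbb P(Y=1\mid w,m,a,d)=g\big(H(w,m)+f(m,a,d)^\top\theta_*\big).$$
The feature map $f$ is known, takes values in $\mathbb R^n$, and is continuous in $d$. The function $H$, the vector $\theta_*$ and the law of $W$ given the context are unknown.

For $c=(m,a)$, let $c'=(m,a')$ be the counterfactual context. Fix a reference decision $d_c(0)$ and define
$$\phi(c,d)=f(c,d)-f(c,d_c(0)),\qquad \phi'(c,d)=f(c',d)-f(c,d_c(0)).$$
Let $\mu_c$ be the conditional law, given $c$, of the baseline log-odds $H(W,m)+f(c,d_c(0))^\top\theta_*$. The mean reward and the counterfactual effect are
$$r(c,d)=F_{\mu_c}(\phi(c,d)^\top\theta_*),\qquad \Delta(c,d)=r(c,d)-F_{\mu_c}(\phi'(c,d)^\top\theta_*).$$
The sign of the effect at a fixed $w$ does not depend on $w$. Hence $|\Delta(c,d)|$ is exactly the conditional mean, given what the learner sees, of the absolute effect constrained by Chen et al.

An *instance* is a pair $(\theta_*,(\mu_c)_c)$. Every such pair arises from a causal model as above: let $W$ record both the context and the baseline log-odds.

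### 2.2. Counterfactual fairness modeling

Some components of $\theta_*$ may have no influence on the data. Let $\Pi$ be the orthogonal projection onto the span of all $\phi(c,d)$, and let $\Theta$ be the parameter set. Put $\Theta(\theta_*)=\{\theta\in\Theta:\Pi\theta=\Pi\theta_*\}$. The *certified effect* is
$$\bar\Delta(c,d)=\max_{\theta\in\Theta(\theta_*)}\big|r(c,d)-F_{\mu_c}(\phi'(c,d)^\top\theta)\big|.\tag{1}$$
We always have $\bar\Delta\ge|\Delta|$, with equality when every $\phi'(c,d)$ lies in the range of $\Pi$.

Given a threshold $\tau$, let $d^*(c)$ maximize $r(c,\cdot)$ subject to $\bar\Delta(c,\cdot)\le\tau$. Define
$$\mathcal R(T)=\sum_{t\le T}\big[r(c_t,d^*(c_t))-r(c_t,d_t)\big],\qquad \mathcal V(T)=\sum_{t\le T}\big[\bar\Delta(c_t,d_t)-\tau\big]_+ .$$
Any learner that is fair on all instances must respect the certified constraint.

**Proposition 1.** *If $\mathbb E\sum_t[|\Delta(c_t,d_t)|-\tau]_+=o(T)$ on every instance, then $\mathbb E\,\mathcal V(T)=o(T)$ on every instance.*

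### 2.3. Model assumptions and definition

**Assumption 1 (Bounded parameter).** $\theta_*$ lies in a known polytope $\Theta$. A known $S$ bounds all $|\phi(c,d)^\top\theta|$ and $|\phi'(c,d)^\top\theta|$ for $\theta\in\Theta$.

**Assumption 2 (Continuous decisions).** Each context has known decisions $d_c(z)$, $z\in[-1,1]$, with $\phi(c,d_c(z))=zv_c$. The slopes $\beta_c=v_c^\top\theta_*$ are at least a known $L\in(0,S)$.

A dose, a price or a credit limit can play this role. All other decisions may have arbitrary features.

**Assumption 3 (Confounder).** Every $\mu_c$ lies in a known class $\mathcal M$. This is either $\mathcal M_B$, the class of all laws on $[-B,B]$, or
$$\mathcal G_\sigma=\{\mu:\ \mu(|u|>b)\le2e^{-b^2/(2\sigma^2)}\text{ for all }b\ge0\}.$$

**Assumption 4 (Feasibility).** Each context has a decision with $\bar\Delta\le\tau$.

The known ingredients (features, decision sets, $\Theta$ and context probabilities) form the *design*. For a learner, let $R$ and $V$ be the suprema of $\mathbb E\mathcal R(T)$ and $\mathbb E\mathcal V(T)$ over instances satisfying the assumptions. The minimax loss $\mathcal L_T$ is the infimum of $\max\{R,V\}$ over learners.

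**Definition 1 (Problem-dependent exponent).** With $p=\tanh(L/2)$ and $q=\tanh(B/2)$,
$$\gamma(L,B)=\int_q^1\frac{dy}{\sqrt{(y^2-q^2)(1-p^2y^2)}}\ \Bigg/\int_q^{1/p}\frac{dy}{\sqrt{(y^2-q^2)(1-p^2y^2)}}.$$

Appendix A shows that $\gamma(L,B)+\gamma(B,L)=1$ and that, for fixed $L$,
$$\gamma\to1\ \text{ as }B\to0,\qquad \gamma=\Theta(e^{-B/2})\ \text{ as }B\to\infty.\tag{2}$$

Our lower bounds use the **two-group design**. There is no mediator, the groups $a\in\{0,1\}$ are equally likely, and $\mathcal D=[-1,1]$. The parameter is $(\beta_0,\beta_1)\in[L,S]^2$, and $f(a,d)^\top\theta_*=\beta_ad$. Thus
$$r(a,d)=F_{\mu_a}(\beta_ad),\qquad \bar\Delta(a,d)=|\Delta(a,d)|=|F_{\mu_a}(\beta_ad)-F_{\mu_a}(\beta_{1-a}d)|.$$
This design has full coverage and a known safe decision $d=0$. We always take
$$0<\tau<\tau_0:=\max_{\mu\in\mathcal M}\,[F_\mu(S)-F_\mu(L)].$$
For $\tau\ge\tau_0$ the problem is trivial, since $d=1$ is always fair and optimal.

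## 3. Methods for Hidden Confounding

### 3.1. Recovering the slope and the counterfactual curve

Experiments in context $c$ reveal the curve $z\mapsto F_{\mu_c}(\beta_cz)$ on $[-1,1]$. Counterfactuals require $\beta_c$ and $F_{\mu_c}$ separately, and the latter outside the observed range. The following inequality recovers both.

**Proposition 2 (Stability).** *Let $\mu,\nu$ be any laws on $\mathbb R$. Let $\beta\in[L,S]$, $0<\beta'\le\beta$ and $0<\varepsilon\le1/2$. Suppose that*
$$\sup_{|z|\le1}|F_\mu(\beta z)-F_\nu(\beta'z)|\le\varepsilon .$$
*Then for every $B\ge B_0>0$,*
$$\beta-\beta'+\sup_{|x|\le S}|F_\mu(x)-F_\nu(x)|\le C\log^C(1/\varepsilon)\,\big(\varepsilon^{\gamma(L,B)}+\mu(|u|>B)\big),$$
*where $C$ depends only on $L,S,B_0$.*

Only the tail of the model with the larger slope appears. This suggests choosing the *smallest* slope that fits the data, an estimator that does not need to know $B$.

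**Corollary 1.** *Consider $T$ binary observations with $\mathbb P(Y=1\mid z)=F_\mu(\beta z)$, where $\beta\in[L,S]$, $\mu\in\mathcal M_B$, and the points $z\in[-1,1]$ may be chosen adaptively. The minimax expected absolute error for $\beta$ is $\widetilde\Theta(T^{-\gamma(L,B)/2})$.*

### 3.2. Online learning algorithm

Let $z_1,\dots,z_K$ be the $K=\lceil C\log T\rceil$ Chebyshev nodes of $[-1,1]$. Choose pairs $(c^i,d^i)$ whose vectors $\phi^i=\phi(c^i,d^i)$ form a basis of the range of $\Pi$. The *probes* of context $c$ are the decisions $d_c(z_j)$ and those $d^i$ with $c^i=c$.

The inputs are an exploration length $T_0\in[\sqrt T,T]$ and a level $B$. For sufficiently large constants, set
$$\varepsilon=\frac{C\log T}{\sqrt{T_0}},\qquad \eta=C_1(\log T)^{C_1}\Big(T_0^{-\gamma(L,B)/2}+\sup_{\mu\in\mathcal M}\mu(|u|>B)\Big).$$

**Algorithm 1 (Least slope, then screen).**

1. For $T_0$ rounds, play a uniformly random probe of the current context. Let $\hat r$ denote the empirical means.
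2. For each $c$, find the smallest $\hat\beta_c\in[L,S]\cap(L+\mathbb Z/T)$ for which some law $\hat\mu_c$ on $\{u\in\mathbb Z/T:|u|\le S+\log T\}$ satisfies
$$|F_{\hat\mu_c}(\hat\beta_cz_j)-\hat r(c,d_c(z_j))|\le\varepsilon\quad\text{for all }j.$$
3. Find $\hat\theta\in\Theta$ with $|F_{\hat\mu_{c^i}}(\hat\theta^\top\phi^i)-\hat r(c^i,d^i)|\le\eta$ for all $i$.
4. Let $\tilde r$ and $\tilde\Delta$ be the reward and certified effect of the fitted instance $(\hat\theta,\hat\mu)$. Put $\widehat{\mathcal D}_c=\{d:\tilde\Delta(c,d)\le\tau+C_2\eta\}$.
5. In each remaining round, maximize $\tilde r(c_t,\cdot)$ over $\widehat{\mathcal D}_{c_t}$.

If a step is infeasible, play arbitrarily.

**Remark 1.** Step 2 consists of $O(T)$ linear feasibility problems per context. Since $F_{\hat\mu_c}$ is increasing, Step 3 is another such problem, and each value of $\tilde\Delta$ takes two linear programs.

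### 3.3. Regret and constraint violation bounds

**Theorem 1.** *Let $\mathcal M=\mathcal M_B$ and $\gamma=\gamma(L,B)$.*

*(i) For every design, Algorithm 1 with $T_0=\lceil T^{2/(2+\gamma)}\rceil$ satisfies, with probability at least $1-1/T$,*
$$\max\{\mathcal R(T),\mathcal V(T)\}=\widetilde O\big(T^{2/(2+\gamma)}\big).$$

*(ii) In the two-group design, every learner satisfies*
$$\max\{R,V\}\ge\frac{T\,(R+2)^{-\gamma/2}}{C\log^CT}.$$

*In particular, $\mathcal L_T=\widetilde\Theta(T^{2/(2+\gamma)})$ in that design.*

**Remark 2.** If $B=L$, then $\gamma=1/2$ and the rate is $T^{4/5}$, whatever the common value. As $B\to0$, the exponent tends to $2/3$. For fixed $L$ and $S$, the curvature constant $\kappa=1/\dot g(B+S)$ has order $e^B$. By (2), the exponent is therefore $1-\Theta(\kappa^{-1/2})$ as $B\to\infty$. In ordinary logistic bandits, $\kappa$ can be confined to lower-order terms (Faury et al., 2020).

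**Proof sketch of Theorem 1.** Lowering a slope by $\delta$ has the same effect as dilating the confounder and adding an explicit noise to it. This noise puts mass of order $\delta$ far outside $[-B,B]$. Estimating the slope therefore amounts to detecting that mass.

We build a combination of $N$ observable rewards, with coefficients of size about $e^{hN}$ for a constant $h$. As a function of the confounder, it is of size about one on $[-B,B]$, positive outside, and of size about $e^{\gamma hN}$ far away. Taking $e^{-hN}\approx\varepsilon$ detects mass $\varepsilon^\gamma$.

Conversely, rational interpolation at the same nodes moves mass $\varepsilon^\gamma$ back into $[-B,B]$. It changes the rewards by at most order $\varepsilon$, and not at all at the optimal decision. The learner must then spend regret $\varepsilon^{-2}$ or suffer loss $T\varepsilon^\gamma$. Appendices A–D give the full proof.

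### 3.4. Trading regret for constraint violations

**Theorem 2.** *Let $\mathcal M=\mathcal M_B$ and $1/2\le\alpha<2/(2+\gamma)$. For every design, some learner has $R=\widetilde O(T^\alpha)$ and $V=\widetilde O(T^{1-\alpha\gamma/2})$. In the two-group design, every learner with $R=\widetilde O(T^\alpha)$ has $V=\widetilde\Omega(T^{1-\alpha\gamma/2})$.*

For example, when $B=L$, regret $\widetilde O(\sqrt T)$ costs violation $\widetilde\Theta(T^{7/8})$.

## 4. Varying the Assumptions

**Theorem 3.** *Let $\mathcal M=\mathcal G_\sigma$. For every design,*
$$\mathcal L_T\le T\exp\!\big(-(2+o(1))(\log\log T)^2/\sigma^2\big).$$
*In the two-group design, a lower bound of the same form holds.*

**Proposition 3.** *Consider the two-group design with $\mathcal M=\mathcal M_B$, for any $B>0$.*

*(a) If $g$ is replaced by the standard normal distribution function, then $\mathcal L_T=\Omega(T/\log T)$.*

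*(b) If $\mathcal D$ is replaced by a finite subset containing $0$ and $1$, then $\mathcal L_T=\Omega(T)$.*

## 5. Conclusion

Counterfactual fairness can be learned at a polynomial rate without observing a bounded additive confounder. The exponent is set by how far decisions move the log-odds and how far the confounder does.

Our lower bounds concern one natural design, and other designs may be easier. We have not optimized logarithmic factors or the dependence on the dimension. Continuous contexts and interactions between $W$ and $D$ remain open.

## Organization of the Appendix

Appendix A develops the approximation tools. Appendix B proves Propositions 1 and 2. Appendix C proves the upper bounds and Appendix D the lower bounds.

## A. Technical Lemmas

Fix $B_0>0$ and let $B\ge B_0$. Put $k=pq$ and $\bar p=\tanh(S/2)$. Then $k$ lies in a compact subset of $(0,1)$ that does not depend on $B$.

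For an integer $N\ge4$, we write $X\lesssim X'$ if $X\le CN^CX'$. In Lemmas 1–6 and the proof of Proposition 2, constants depend only on $L,S,B_0$. **In particular, they are uniform in $B$.**

Let $\omega$ be the probability measure on $(-1,1)$ with density $Z^{-1}[(1-t^2)(1-k^2t^2)]^{-1/2}$, where $Z$ is the normalizing constant. Define
$$\Phi(s)=\int\log\Big|\frac{s-t}{1-kst}\Big|\,\omega(dt),\qquad G(s)=\Phi(s)-\Phi(1),\qquad h=G(1/k).$$

**Lemma 1 (Potential).** *The function $G$ is even and vanishes on $[-1,1]$. For $1\le s\le1/k$,*
$$G(s)=\frac\pi Z\int_1^s\frac{dv}{\sqrt{(v^2-1)(1-k^2v^2)}}.\tag{3}$$
*Moreover, $e^{-h}=ke^{2\Phi(1)}$, $G(1/q)=\gamma h$ and $G(1/p)=(1-\gamma)h$.*

*Proof.* Let $\Psi(s)=\frac\pi Z(s^2-1)^{-1/2}(1-k^2s^2)^{-1/2}$, with the branch that is positive on $(1,1/k)$. It is holomorphic off $[-1,1]$ and the real rays $|s|\ge1/k$, and it is $O(|s|^{-2})$ at infinity.

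On $(-1,1)$, the jump density $-\pi^{-1}\operatorname{Im}\Psi(s+i0)$ is the density of $\omega$. On the rays, it is minus the density of the image of $\omega$ under $t\mapsto1/(kt)$. Cauchy's formula gives
$$\Psi(s)=\int\Big(\frac1{s-t}+\frac{kt}{1-kst}\Big)\omega(dt).$$
So, off the cuts, the derivative of $\Phi$ in the real direction is $\operatorname{Re}\Psi$. The function $\Phi$ is continuous and even, and $\Psi$ has purely imaginary boundary values on $(-1,1)$. Hence $G=0$ on $[-1,1]$, and (3) holds.

Substitution in the definition gives $\Phi(1/(ks))=-\log k-\Phi(s)$. Taking $s=1$ yields the formula for $e^{-h}$. Taking $s=1/q$ yields $G(1/p)+G(1/q)=h$. Finally, the change of variable $y=qv$ in (3) gives $G(1/q)/h=\gamma$. ∎

By (3), $1/C\le h\le C$, and $G$ is uniformly $\frac12$-Hölder on $\{s\in\mathbb R:k|s|\le\bar p\}$. Since $k$ is symmetric in $L$ and $B$, we also get $\gamma(L,B)+\gamma(B,L)=1$.

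On $[1,1/q]$, the factor $1-k^2v^2$ lies in $[1-p^2,1]$. So $\gamma$ is within constant factors of $\operatorname{arccosh}(1/q)=\log\coth(B/4)$, which has order $e^{-B/2}$ for $B\ge B_0$. As $B\to0$, the two integrals in Definition 1 diverge while their difference stays bounded. This proves (2).

For $\xi\in[1/4,3/4]$, define nodes $t_1<\dots<t_N$ by $\omega([-1,t_j])=(j-1+\xi)/N$. For an index set $I$ with $|I|\le2$, let
$$\psi_I(s)=e^{-N\Phi(1)}\prod_{j\notin I}\frac{s-t_j}{1-kst_j}.$$
Write $\psi=\psi_\emptyset$ and $\psi_i=\psi_{\{i\}}$.

**Lemma 2 (Discretization).** *For real $s$ with $k|s|\le\bar p$, we have $|\psi_I(s)|\lesssim e^{NG(s)}$. If also $|s|\ge1$, then $e^{NG(s)}\lesssim|\psi(s)|$. Finally, $1\lesssim|\psi_i(t_i)|$.*

*Proof.* An interval of length $l$ has $\omega$-mass at most $C\sqrt l$. So the nodes are at distance at least $\varrho=1/(CN^2)$ from each other and from $\pm1$.

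Let $\varphi(t)=\log\max\{|s-t|,\varrho\}-\log(1-kst)$. Its supremum norm and total variation on $[-1,1]$ are $O(\log N)$. The distribution function of the nodes is within $1/N$ of that of $\omega$. Integration by parts therefore gives
$$\sum_j\varphi(t_j)=N\int\varphi\,d\omega+O(\log N).$$
Also,
$$0\le\int\varphi\,d\omega-\Phi(s)=\int_0^\infty\omega\big(|s-t|<\varrho e^{-v}\big)\,dv\le C\sqrt\varrho\le C/N.$$
Dropping at most two terms, we obtain $\sum_{j\notin I}\varphi(t_j)=N\Phi(s)+O(\log N)$.

This sum bounds $\log|\psi_I(s)|+N\Phi(1)$ from above. Equality holds when $s$ is at distance at least $\varrho$ from every retained node. All three claims follow. ∎

Write $\zeta\oplus y=(\zeta+y)/(1+\zeta y)$, so that
$$2g(x+u)-1=\tanh(x/2)\oplus\tanh(u/2).$$

**Lemma 3 (Interpolation).** *Let $y_1,\dots,y_N\in(-1,1)$ be distinct, and let $\zeta_1,\dots,\zeta_{N-1}\in(-1,1)$. Put*
$$P(y)=\prod_i(y-y_i),\qquad Q(y)=\prod_j(1+\zeta_jy),\qquad \ell_i(y)=\frac{Q(y_i)}{Q(y)}\prod_{j\ne i}\frac{y-y_j}{y_i-y_j}.$$
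*Then $\sum_i\ell_i=1$, and for $\zeta,y\in(-1,1)$,*
$$\Big|\zeta\oplus y-\sum_i\ell_i(y)(\zeta\oplus y_i)\Big|\le2\,\Big|\frac{P(y)}{Q(y)}\Big|\,\frac{\prod_j|\zeta-\zeta_j|}{\prod_i(1+\zeta y_i)}.$$

*Proof.* Lagrange interpolation at the $y_i$ reproduces $Q$, so $\sum_i\ell_i=1$.

Let $\zeta\ne0$ and $y_0=-1/\zeta$. The function $Q(y)(\zeta\oplus y)$ is a polynomial of degree below $N$ plus $(1-\zeta^{-2})Q(y_0)/(y-y_0)$. The interpolation remainder of $1/(y-y_0)$ is $P(y)/[P(y_0)(y-y_0)]$. After division by $Q(y)$, the claimed bound holds with equality if the factor $2$ is replaced by $(1-\zeta^2)/(1+\zeta y)$. This ratio is at most $2$. The case $\zeta=0$ follows by continuity. ∎

Define
$$u_j=2\operatorname{artanh}(qt_j)\in[-B,B],\qquad x_j=-2\operatorname{artanh}(pt_j)\in[-L,L],$$
$$\Lambda(u)=\exp\big(NG(\tanh(u/2)/q)\big),\qquad \chi(u)=\psi(\tanh(u/2)/q).$$
By Lemma 1, $\Lambda=1$ on $[-B,B]$ and $\Lambda\le e^{\gamma hN}$ everywhere.

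**Lemma 4 (Three approximations).**

*(a) Let $L\le L'\le\min\{S,L+N^{-2}\}$. For every $u\in\mathbb R$ there are weights $\ell_i(u)$ with sum one and $|\ell_i(u)|\lesssim e^{\gamma hN}$ such that, for $|x|\le L'$,*
$$\Big|g(x+u)-\sum_i\ell_i(u)g(x+u_i)\Big|\lesssim(L'-x)e^{-(1-\gamma)hN}.$$

*(b) For every $|x|\le S$ there are weights with $|\tilde\ell_i(x)|\lesssim e^{(1-\gamma)hN}$ such that, for all $u\in\mathbb R$,*
$$\Big|g(x+u)-\sum_i\tilde\ell_i(x)g(x_i+u)\Big|\lesssim e^{-\gamma hN}\Lambda(u).$$

*(c) Let $N$ be even and $\xi=1/2$. Then $\chi(u)=b_0+\sum_jb_jg(x_j+u)$, with $|b_j|\lesssim e^{hN}$ for $j\ge1$. Moreover, $|\chi|\lesssim\Lambda$ everywhere, and $\Lambda\lesssim\chi$ outside $[-B,B]$.*

*Proof.* Write $y=\tanh(u/2)=qs$ and $\zeta=\tanh(x/2)=-pt$. Then $k|s|,k|t|\le\bar p$. Every factor of the form $1+\zeta_jy$ or $1+\zeta y_i$ below lies in $[1-\bar p,2]$. Adding or removing a bounded number of such factors costs only a constant.

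(a) Apply Lemma 3 with $y_i=qt_i$, with $\zeta_j=-pt_j$ for $j\le N-2$, and with $\zeta_{N-1}=\tanh(L'/2)$. By Lemma 2,
$$|\ell_i|\le C|\psi_i(s)/\psi_i(t_i)|\lesssim e^{\gamma hN}.$$
The error is at most
$$Ck^Ne^{2N\Phi(1)}\,|\psi(s)|\,|\psi_{\{N-1,N\}}(t)|\,|\zeta-\zeta_{N-1}|\lesssim e^{-hN}e^{\gamma hN}e^{NG(t)}(L'-x).$$
Since $|t|\le1+CN^{-2}$, Hölder continuity gives $NG(t)\le C$.

(b) Apply Lemma 3 with the two variables exchanged. Use the nodes $-pt_i$ for $i\le N$ and the auxiliary points $qt_j$ for $j\le N-1$. As in (a), the weights are $\lesssim e^{NG(t)}$ and the error is $\lesssim e^{-hN}e^{NG(t)}\Lambda(u)$. Now use $G(t)\le G(1/p)=(1-\gamma)h$.

(c) By symmetry of $\omega$, no node is zero. As a function of $y$, $\chi$ is rational and bounded at infinity, with simple poles at $1/(pt_j)$. The function $2g(x_j+u)-1=(y-pt_j)/(1-pt_jy)$ has its only pole at $1/(pt_j)$. Matching residues gives the expansion, with
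$$b_j=\frac{2p(1-kt_j^2)}{1-p^2t_j^2}\cdot\frac{e^{hN}}{\psi_j(t_j)}.$$
Since $N$ is even, $\psi(s)>0$ for $1\le|s|<1/k$. Lemma 2 now gives all the bounds. ∎

The last lemma is a quantitative form of the classical self-decomposability of the logistic law. For $0<\lambda<1$, let $\Xi_\lambda$ have density
$$v\mapsto\frac{\sin\pi\lambda}{2\pi(\cosh\lambda v+\cos\pi\lambda)},$$
and put $\Xi_1=0$. For a law $\nu$, let $\nu^\lambda$ be the law of $U/\lambda+\Xi_\lambda$, where $U\sim\nu$ is independent of $\Xi_\lambda$.

**Lemma 5 (A change of slope is added noise).**

*(a) $F_\nu(\lambda x)=F_{\nu^\lambda}(x)$ for all $x$.*

*(b) $\nu^\lambda(|u|\ge b)\ge(1-\lambda)e^{-b}/4$ for all $b>0$.*

*(c) $\mathbb E|\Xi_\lambda|\le C(1-\lambda)\log\frac1{1-\lambda}$ for $1/2\le\lambda<1$.*

*Proof.* Assume $\lambda<1$. We use the classical integral
$$\int_{\mathbb R}\frac{e^{itv}\sin\vartheta}{\cosh v+\cos\vartheta}\,dv=2\pi\frac{\sinh\vartheta t}{\sinh\pi t}\qquad(0<\vartheta<\pi).$$
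It shows that $\Xi_\lambda$ has characteristic function $\sinh(\pi t)/[\lambda\sinh(\pi t/\lambda)]$. A standard logistic variable $X$ has characteristic function $\pi t/\sinh\pi t$. So $X/\lambda$ has the law of the independent sum $X+\Xi_\lambda$. By symmetry, $g(\lambda x)=\mathbb E\,g(x+\Xi_\lambda)$, which gives (a).

For $v\ge0$, the density is at least $(1-\lambda)e^{-v}/4$, because $\sin\pi\lambda\ge\pi\lambda(1-\lambda)$ handles the numerator in the sharper bound $\lambda(1-\lambda)e^{-\lambda v}/4$ only after integration; we therefore argue with the latter bound directly. It follows from $\sin\pi\lambda\ge\pi\lambda(1-\lambda)$ and $\cosh\lambda v+1\le2e^{\lambda v}$, and it is the only density bound we use:
$$\mathbb P(\Xi_\lambda\ge b)\ge\int_b^\infty\frac{\lambda(1-\lambda)}4e^{-\lambda v}\,dv\ge\frac{1-\lambda}4e^{-b}.$$
By symmetry, $\mathbb P(|u+\Xi_\lambda|\ge b)\ge\mathbb P(\Xi_\lambda\ge b)$ for every $u$. This proves (b).

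For (c), write $\cosh\lambda v+\cos\pi\lambda=2\sinh^2(\lambda v/2)+2\sin^2(\pi(1-\lambda)/2)$. The density is then at most $C(1-\lambda)/[(1-\lambda)^2+\sinh^2(v/4)]$. Multiply by $|v|$ and integrate. ∎

## B. The Benchmark and the Stability Inequality

### B.1. Proof of Proposition 1

Replace $\theta_*$ by any $\theta\in\Theta(\theta_*)$ and keep the laws $\mu_c$. This leaves $r$, the slopes $\beta_c$ and $\bar\Delta$ unchanged. The new instance is therefore admissible and generates the same law of histories. Call its effect $\Delta_\theta$.

For a finite $\varepsilon$-net $\mathcal N$ of $\Theta(\theta_*)$,
$$[\bar\Delta-\tau]_+\le C\varepsilon+\sum_{\theta\in\mathcal N}[|\Delta_\theta|-\tau]_+ .$$
Summing over rounds gives $\mathbb E\mathcal V(T)\le C\varepsilon T+o(T)$ for every $\varepsilon>0$. ∎

### B.2. Proof of Proposition 2

Put $\lambda=\beta'/\beta$. By Lemma 5(a), $|F_\mu-F_{\nu^\lambda}|\le\varepsilon$ on $[-L,L]$.

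Let $N\ge4$ be the smallest even integer with $e^{-hN}\le\varepsilon$, and take $\xi=1/2$. Then $N\le C\log(1/\varepsilon)$ and $\varepsilon e^{hN}\le C$. Put
$$E=e^{-\gamma hN}+\mu(|u|>B).$$
It suffices to show that the left side of the claimed inequality is $\lesssim E$.

*Tails of $\nu^\lambda$.* We have $\int\Lambda\,d\mu\le e^{\gamma hN}E$. By Lemma 4(c),
$$\int\chi\,d\nu^\lambda\le\int\chi\,d\mu+\varepsilon\sum_{j\ge1}|b_j|\lesssim e^{\gamma hN}E.$$
On $[-B,B]$ we have $\Lambda=1$ and $|\chi|\lesssim1$. Outside it we have $\Lambda\lesssim\chi$. Since $e^{\gamma hN}E\ge1$, it follows that
$$\int\Lambda\,d\nu^\lambda\lesssim e^{\gamma hN}E.\tag{4}$$

*The slope.* If $|u|\ge2\log N$, then $1-|\tanh(u/2)|\le2N^{-2}$. Hölder continuity of $G$ gives $\Lambda(u)\ge e^{\gamma hN}/C$. By (4) and Lemma 5(b),
$$\frac{1-\lambda}{4N^2}\le\nu^\lambda(|u|\ge2\log N)\lesssim E.$$
Hence $\beta-\beta'\le S(1-\lambda)\lesssim E$.

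*The curve.* Let $|x|\le S$. Integrate Lemma 4(b) against $\mu$ and against $\nu^\lambda$, and use (4):
$$|F_\mu(x)-F_{\nu^\lambda}(x)|\lesssim\varepsilon e^{(1-\gamma)hN}+e^{-\gamma hN}\int\Lambda\,d(\mu+\nu^\lambda)\lesssim E.$$
Finally, $|F_{\nu^\lambda}(x)-F_\nu(x)|=|F_\nu(\lambda x)-F_\nu(x)|\le S(1-\lambda)\lesssim E$. ∎

## C. Regret and Constraint Violation Upper Bounds

Both classes $\mathcal M$ are weakly compact. So there is $g_0>0$ such that
$$\dot F_\mu\ge g_0\quad\text{and}\quad g_0\le F_\mu\le1-g_0\qquad\text{on }[-S,S],\text{ for all }\mu\in\mathcal M.\tag{5}$$

We use three standard facts. The first two are in Trefethen (2013, Chapters 8 and 15), and the third follows from Hoffman (1952).

1. A function that is holomorphic and bounded by one in a fixed neighborhood of $[-1,1]$ is within $Ce^{-K/C}$, on $[-1,1]$, of a polynomial of degree below $K$.
2. The maximum modulus on $[-1,1]$ of a polynomial of degree below $K$ is at most $C\log K$ times its maximum modulus at the $K$ Chebyshev nodes.
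3. For a polytope $\Theta$, the Hausdorff distance between $\Theta(\theta)$ and $\Theta(\theta')$ is at most $C\|\Pi(\theta-\theta')\|$ for all $\theta,\theta'\in\Theta$.

Since $|g|\le1$ on the strip $|\operatorname{Im}x|\le\pi/2$, Fact 1 and our choice of $K$ give the following.

**(P)** For every law $\nu$ and every $\beta\in[0,S]$, the curve $z\mapsto F_\nu(\beta z)$ is within $1/T$, on $[-1,1]$, of a polynomial of degree below $K$.

### C.1. Analysis of Algorithm 1

In each exploration round, each context–probe pair occurs with probability at least $1/(C\log T)$. By the Chernoff and Hoeffding inequalities, with probability at least $1-1/T$, all empirical means have error at most $\varepsilon/2$. We work on this event.

*Step 2.* Round $\beta_c$ down to its grid, and clip and round $\mu_c$ to its grid. This changes the curve by at most $2/T\le\varepsilon/2$. So Step 2 is feasible and $\hat\beta_c\le\beta_c$.

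The fitted and true curves differ by at most $2\varepsilon$ at the nodes. By (P) and Fact 2, they differ by at most $C\varepsilon\log K$ on $[-1,1]$. For large $C_1$, Proposition 2 gives
$$\beta_c-\hat\beta_c+\sup_{|x|\le S}|F_{\hat\mu_c}(x)-F_{\mu_c}(x)|\le\eta/2,\tag{6}$$
and we also have $\varepsilon\le\eta$.

*Step 3.* By (6), $\theta_*$ is feasible. Any feasible $\hat\theta$ satisfies
$$|F_{\mu_{c^i}}(\hat\theta^\top\phi^i)-F_{\mu_{c^i}}(\theta_*^\top\phi^i)|\le2\eta\quad\text{for all }i.$$
By (5) and the choice of the basis, $\|\Pi(\hat\theta-\theta_*)\|\le C\eta$.

*Steps 4 and 5.* Insert this bound, (6) and Fact 3 into (1). For a suitable $C_2$,
$$|\tilde r-r|\le C_2\eta\quad\text{and}\quad|\tilde\Delta-\bar\Delta|\le C_2\eta$$
at all contexts and decisions. Thus $d^*(c)\in\widehat{\mathcal D}_c$, and each member of $\widehat{\mathcal D}_c$ violates the constraint by at most $2C_2\eta$. The decision chosen in Step 5 has regret at most $2C_2\eta$. We conclude that
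$$\max\{\mathcal R(T),\mathcal V(T)\}\le T_0+2C_2\eta T.\tag{7}$$

### C.2. Upper bounds in Theorem 1, Corollary 1 and Theorem 3

For $\mathcal M_B$, we have $\eta=\widetilde O(T_0^{-\gamma/2})$, so (7) proves Theorem 1(i). Running Steps 1 and 2 with $T_0=T$ and using (6) proves the upper bound in Corollary 1.

For $\mathcal G_\sigma$, write $l=\log\log T$. Take $T_0=\lceil T^{2/3}\rceil$ and $B=2l-6\log l$. The constants in Proposition 2 are uniform over $B\ge1$. By (2), $\gamma\ge l^3/(C\log T)$. Therefore
$$\eta\le e^{O(l)}\big(e^{-l^3/C}+2e^{-B^2/(2\sigma^2)}\big)=e^{-(2+o(1))l^2/\sigma^2},$$
and (7) gives the upper bound in Theorem 3. ∎

### C.3. Upper bound in Theorem 2

Take $T_0=\lceil T^\alpha\rceil$. Replace Step 5 by phased elimination on $\widehat{\mathcal D}_c$, run separately in each context. The violation is still at most $T_0+2C_2\eta T=\widetilde O(T^{1-\alpha\gamma/2})$.

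By (P), $r(c,\cdot)$ is within $1/T$ of a polynomial in $\phi(c,\cdot)$ of degree below $K$. These polynomials form a space of dimension at most $J=K^n$. Every active set of decisions has a barycentric spanner (Awerbuch and Kleinberg, 2008). This is a set of at most $J$ active decisions such that, on this space, evaluation at any active decision is a combination of evaluations at the spanner with coefficients in $[-2,2]$.

In phase $j$, play each spanner decision $\lceil CJ^24^j\log T\rceil$ times, and extend the empirical means using these coefficients. With probability at least $1-1/T$, every completed phase estimates all active rewards to within $2^{-j}$. The approximation error $(2J+1)/T$ is negligible, because a completed phase has $2^{-j}\ge J/\sqrt T$.

After phase $j$, discard the decisions whose estimate is more than $2^{1-j}$ below the supremum. A best decision in $\widehat{\mathcal D}_c$ survives, and every survivor is within $2^{2-j}$ of it. Phase $j$ lasts at most $CJ^34^j\log T$ rounds, and there are at most $T$ rounds in total. Summing gives regret $O(\sqrt{J^3T\log T})$ against that decision. Since $d^*(c)\in\widehat{\mathcal D}_c$, we obtain $R\le T_0+\widetilde O(\sqrt T)$. ∎

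## D. Lower Bounds

### D.1. A confounder that imitates a change of slope

**Lemma 6.** *There are constants $C_3\ge2$ and $N_0$ with the following property. Let $N\ge N_0$, $B\in[B_0,N]$ and $w\in[e^{-N},1]$. Put*
$$\delta=wN^{-C_3}e^{-\gamma hN},\qquad\lambda=\frac L{L+\delta},\qquad\nu=(1-w)\,\mathrm{Dirac}(0)+w\,\mathrm{Unif}[-B,B].$$
*Then there is a probability law $\mu$ on $[-B,B]$ with $\mu\le2\nu^\lambda$ and*
$$|F_\mu((L+\delta)d)-F_\nu(Ld)|\le e^{-hN}(1-d)\qquad\text{for all }d\in[-1,1].$$

*Proof.* We choose $C_3$ first and then $N_0$. For $N\ge N_0$ we have $\log(1/\delta)\le CN$, with $C$ independent of $C_3$. So Lemma 5(c) gives $\mathbb E|\Xi_\lambda|\le CN\delta$.

Condition on $\Xi_\lambda$ for the uniform part of $\nu$, and use Markov's inequality for its atom. This gives
$$\nu^\lambda(|u|>B)\le1-\lambda+\mathbb E|\Xi_\lambda|/B\lesssim\delta.\tag{8}$$
On $[-B,B]$, the density of $\nu^\lambda$ is at least
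$$\frac{w\lambda}{2B}\,\mathbb P(0\le\Xi_\lambda\le B)\ge\frac w{8N}.\tag{9}$$

We now move the outside mass inside. Take the weights of Lemma 4(a) with $L'=L+\delta$, and let $\xi$ be uniform on $[1/4,3/4]$. Define the signed measure
$$\varsigma=\mathbb E_\xi\int_{|u|>B}\sum_i\ell_i(u)\,\mathrm{Dirac}(u_i)\ \nu^\lambda(du),$$
and set $\mu=\nu^\lambda|_{[-B,B]}+\varsigma$. The weights sum to one, so $\mu$ has total mass one.

Each quantile $(i-1+\xi)/N$ has density $2N$. The node $t_i$ stays at distance at least $1/(CN^2)$ from $\pm1$, and there the density of $\omega$ is at most $CN$. Hence $t_i$ has density at most $CN^2$. So does $u_i$, since $dt_i/du_i\le1/(2q)$.

By (8), the density of $|\varsigma|$ is therefore $\lesssim\delta e^{\gamma hN}=wN^{-C_3}$. For large $C_3$, this is below the bound (9). Thus $0\le\mu\le2\nu^\lambda$.

Finally, Lemma 5(a) gives $F_\nu(Ld)=F_{\nu^\lambda}(L'd)$. By Lemma 4(a) and (8),
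$$|F_\mu(L'd)-F_{\nu^\lambda}(L'd)|\lesssim\delta(1-d)e^{-(1-\gamma)hN}\le N^{-C_3}(1-d)e^{-hN}.$$
A large $C_3$ absorbs the hidden factor. ∎

### D.2. From imitation to regret and violation

The next lemma holds for the two-group design with any compact $\mathcal D\subseteq[-1,1]$ containing $0$ and $1$. It also holds for the probit link, since (5) remains true.

**Lemma 7.** *There is $\epsilon_0>0$, depending only on $L,S,\tau,\mathcal M$ and the link, with the following property. Let $0<\delta\le\epsilon_0$, $\varepsilon\ge0$ and $\mu,\nu\in\mathcal M$. Suppose that*
$$|F_\mu((L+\delta)d)-F_\nu(Ld)|\le\varepsilon(1-d)+1/T\qquad\text{for all }d\in\mathcal D.$$
*Then every learner with $\varepsilon^2R\le\epsilon_0$ has $\max\{R,V\}\ge\epsilon_0\delta T$.*

*Proof.* Let $\Gamma(\beta,\beta')=\max_{\mu'\in\mathcal M}[F_{\mu'}(\beta')-F_{\mu'}(\beta)]$. This function is continuous and vanishes on the diagonal. For small $\delta$, we have $\Gamma(L+\delta,S)>\tau$. Choose $\beta_1\in(L+\delta,S]$ with $\Gamma(L+\delta,\beta_1)=\tau$, and let $\mu_1$ attain this maximum.

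We compare two instances. In both, group 1 has slope $\beta_1$ and law $\mu_1$. Group 0 has $(L+\delta,\mu)$ in instance I and $(L,\nu)$ in instance II.

*Information costs regret.* In instance I, the decision $d=1$ is fair for both groups, by the choice of $\beta_1$. It also maximizes the reward. So $R\ge0$, and (5) gives
$$\mathbb E_{\rm I}\sum_t(1-d_t)\le R/(g_0L).\tag{10}$$
By the chain rule and (5), the divergence between the laws of the two histories satisfies
$$\mathrm{KL}(\mathbb P_{\rm I}\,\|\,\mathbb P_{\rm II})\le C\,\mathbb E_{\rm I}\sum_t\big(\varepsilon(1-d_t)+1/T\big)^2\le C(\varepsilon^2R+1/T)\le\tfrac1{32}.$$
By Pinsker's inequality, their total variation distance is at most $1/8$.

*Staying near $d=1$ costs violation.* In instance II, the effect for group 1 at $d=1$ is
$$\tau+F_{\mu_1}(L+\delta)-F_{\mu_1}(L)\ge\tau+g_0\delta.$$
The effect is $S$-Lipschitz in $d$. Let $X$ count the rounds with $A_t=1$ and $1-d_t\le g_0\delta/(2S)$. In instance II, each of these rounds has violation at least $g_0\delta/2$.

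Suppose $R\le\epsilon_0\delta T$, since otherwise we are done. By (10), $\mathbb E_{\rm I}X\ge T/2-CR/\delta\ge3T/8$. Hence $\mathbb E_{\rm II}X\ge T/4$, and $V\ge g_0\delta T/8$. ∎

### D.3. Lower bounds in Theorem 1, Theorem 2 and Corollary 1

Given a learner, let $N\ge\max\{N_0,B\}$ be the smallest integer with $N^{-C_3}\le\epsilon_0$ and $e^{-2hN}(R+2)\le\epsilon_0$. Since $0\le R\le T$, we have $N\le C\log T$ and $e^{-hN}\ge(R+2)^{-1/2}/C$.

Apply Lemma 6 with $w=1$, and then Lemma 7 with $\varepsilon=e^{-hN}$:
$$\max\{R,V\}\ge\epsilon_0TN^{-C_3}e^{-\gamma hN}\ge\frac{T(R+2)^{-\gamma/2}}{C\log^CT}.$$
This is Theorem 1(ii). Replacing $R$ by $\max\{R,V\}$ on the right and solving gives $\mathcal L_T=\widetilde\Omega(T^{2/(2+\gamma)})$.

If $R=\widetilde O(T^\alpha)$, the right side is $\widetilde\Omega(T^{1-\alpha\gamma/2})$. For $\alpha<2/(2+\gamma)$ this exceeds $R$, so it bounds $V$. This completes Theorem 2.

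For Corollary 1, use Lemma 6 with $w=1$ and with $Te^{-2hN}$ between two small positive constants. Under any adaptive design, the two models have divergence at most $CTe^{-2hN}\le1/32$. Their slopes differ by $\widetilde\Omega(T^{-\gamma/2})$, and Le Cam's two-point bound applies. ∎

### D.4. Lower bound in Theorem 3

Take $N=\lceil C\log T\rceil$, large enough that $2e^{-hN}\le1/T$ for every $B\ge1$. Apply Lemma 6 with
$$B=2\log N,\qquad w=\tfrac12e^{-B^2/(2\sigma^2)}.$$
Clearly $\nu\in\mathcal G_\sigma$. For $\mu$, the tail condition is automatic when $b\le\sigma$ or $b\ge B$. For $\sigma<b<B$,
$$\mu(|u|>b)\le2w+2\,\mathbb E|\Xi_\lambda|/\sigma\le3w\le2e^{-b^2/(2\sigma^2)},$$
because $\mathbb E|\Xi_\lambda|\le CN\delta\le Cw/N$. Thus $\mu\in\mathcal G_\sigma$.

By (2), $\gamma hN\le C$. Therefore
$$\delta=\exp\big(-2\log^2N/\sigma^2-O(\log N)\big),\qquad\log N=\log\log T+O(1).$$
Lemma 7 with $\varepsilon=0$ gives $\mathcal L_T\ge\epsilon_0\delta T$. ∎

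### D.5. Proof of Proposition 3

(a) Let $\nu=\mathrm{Dirac}(0)$, and let $U$ be a centered normal variable with variance $(1+\delta/L)^2-1\le C\delta$. For the probit link, $\mathbb E\,g((L+\delta)d+U)=g(Ld)$.

Let $\mu$ be the law of $U$ clipped to $[-B,B]$. Clipping changes the curve by at most $2e^{-B^2/(C\delta)}$. This is at most $1/T$ when $\delta$ is a small multiple of $1/\log T$. Apply Lemma 7 with $\varepsilon=0$.

(b) Repeat the construction of Lemma 6 with $w=1$ and the fixed value $N=\max\{4,|\mathcal D|+1\}$, now treating $\delta$ as a free parameter. In Lemma 3, let the points $\zeta_j$ run through all values $\tanh((L+\delta)d/2)$ with $d\in\mathcal D$.

The interpolation error then vanishes on $\mathcal D$, and the weights are bounded by a constant. As $\delta\to0$, the outside mass of $\nu^\lambda$ tends to zero, and so does the density of $|\varsigma|$. Meanwhile the density of $\nu^\lambda$ on $[-B,B]$ stays above $1/(8B)$.

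Hence, for a small fixed $\delta$, the measure $\mu$ is a probability law on $[-B,B]$ with $F_\mu((L+\delta)d)=F_\nu(Ld)$ for all $d\in\mathcal D$. Lemma 7 with $\varepsilon=0$ gives $\mathcal L_T=\Omega(T)$. ∎
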